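# One neighbor is enough: the sample complexity of low-rank recommender systems on user-item networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth neighborhood recommender assumes that the preference matrix has low rank and changes little along a network of user-item pairs. We ask how many ratings it needs when the network is arbitrary. Fixing some user and item factors leaves a linear model; let $R$ be the largest number of smooth directions in such a model. For $n$ users, $m$ items, fixed rank and roughness $\delta$, we prove that $N$ noisy ratings give mean squared error $O(\delta^2+R\log^C(nm)/N)$. The linear models also supply a lower bound. If the links are well spread, a single neighbor per pair therefore cuts the required number of ratings from order $n+m$ to a power of $\log(nm)$, even when a small fixed fraction of the links is wrong. Order $\log^2 n$ ratings can be necessary. The proof rests on a local-to-global theorem for quadratic equations: the metric entropy of their near-solutions is bounded, up to logarithms, by the number of small singular values of the Jacobian. The guarantees are statistical, and no efficient algorithm is claimed.

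**Keywords:** Cold-start, Locally correctable codes, Matrix completion, Metric entropy, Networks, Von Neumann entropy.

## 1. Introduction

A recommender system must fill in a large preference matrix from few ratings. Under rank $K$ alone, the number of ratings needed is of order $K(n+m)$, up to logarithms (Negahban and Wainwright, 2012; Klopp, 2014). Far below that number most users or most items have no rating at all, and prediction has to rely on side information.

Most theory attaches side information to users and items separately. It may be a graph (Koltchinskii and Rangel, 2013; Rao et al., 2015), a known feature space (Xu et al., 2013; Yang and Ma, 2026), or covariates with nonparametric effects (Agarwal et al., 2026). Ties between individual entries have been analyzed for special patterns such as Hankel matrices, where a typical entry is repeated many times (Chen and Chi, 2014). Dai et al. (2019) allow a general network on user-item *pairs*, and observe that the effect of networks on accuracy is poorly understood. Their rate depends on $n$ and $m$ only logarithmically. It requires every pair to be linked to a fixed fraction of the rated pairs, and the rank does not help to reduce the variance in their analysis.

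Three difficulties stand in the way of a general answer. First, in a sparse network most pairs have no rated neighbor, so local averaging is unavailable. Second, linked preferences agree only approximately, and some links are wrong. Third, the smooth low-rank matrices form a nonconvex set, which could have exponentially many distant pieces even if each piece is small.

In this paper we bound the number of pieces by a linear quantity, and so obtain a risk bound for every network. Its sharpest consequence concerns networks that merely match each pair with one other pair. Smoothness alone then leaves about $nm/2$ free values, and rank alone leaves about $K(n+m)$. If the matching is well spread, the two assumptions together make polylogarithmically many ratings sufficient.

The closest earlier results come from coding theory. For rank-one sign matrices, an exact tie between two entries is a parity check on four signs, so a well-spread matching defines a three-query locally correctable code. Kothari and Manohar (2024a) proved that binary linear codes of this kind have polylogarithmic dimension. The bound was improved to $O(\log^2 n\log\log n)$ by Alrabiah and Guruswami (2024), and to $O(\log^2 n)$ for designs by Kothari and Manohar (2024b). In that special case their exponents are better than ours. For decoders that err with a fixed probability, the bound of Kothari and Manohar (2024b), which covers more general query patterns, is a power of $n$. Our result covers real entries, any fixed rank, arbitrary networks, and violations that do not vanish with $n$.

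Section 2 gives the model and Section 3 the estimator. Section 4 states the theory, Section 5 treats examples, and Section 6 summarizes. Proofs are in the Appendix.

## 2. Latent factors on a user-item network

Let $n,m\ge3$. Ratings follow the latent factor model
$$r_{ui}=\theta^0_{ui}+\varepsilon_{ui},\qquad \theta^0_{ui}=\boldsymbol p_u^T\boldsymbol q_i,\qquad \boldsymbol p_u,\boldsymbol q_i\in\mathbb R^K,$$
and are observed on a random set $\Omega$ of expected size $N$. For an $n\times m$ matrix write $\|\theta\|^2=(nm)^{-1}\sum_{u,i}\theta_{ui}^2$, so that $\|\hat\theta-\theta^0\|$ is the RMSE. Let $\sigma_K(\theta)$ be the $K$th singular value of $\theta/\sqrt{nm}$.

A network is a known doubly stochastic matrix $W=(\omega_{ui,u'i'})$ indexed by all $nm$ pairs, rated or not. Its roughness operator is $\mathcal D=(I-W)/2$. Our general results use only that $\mathcal D$ is linear, has norm at most one and annihilates constants. Other weights are therefore covered after rescaling. The parameter spaces are
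$$\Theta(K,\delta)=\{\theta:\ \operatorname{rank}\theta\le K,\ \max_{u,i}|\theta_{ui}|\le1,\ \|\mathcal D\theta\|\le\delta\},$$
$$\Theta(K,\delta,\gamma)=\{\theta\in\Theta(K,\delta):\ \sigma_K(\theta)\ge\gamma\},\qquad 0<\gamma\le1.$$

## 3. Methods

### 3.1. Proposed method

Given a parameter space $\Theta$ and a resolution $\epsilon>0$, take a maximal subset $\mathcal L\subset\Theta$ whose points are more than $\epsilon$ apart. This list is fixed before any rating is seen. Then select
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal L}\sum_{(u,i)\in\Omega}(r_{ui}-\theta_{ui})^2. \tag{1}$$
Estimation on a net is classical (Le Cam, 1973; Birgé, 1983). What has to be proved is that the list is short. We do not give an efficient way to construct it.

### 3.2. The linear dimension of a network

For subspaces $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^m$, let
$$\mathcal T(\mathcal U,\mathcal V)=\mathcal U\otimes\mathbb R^m+\mathbb R^n\otimes\mathcal V .$$
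This is the linear model in which known user factors have free item coefficients, and known item factors have free user coefficients. Fix $\eta\in(0,1]$. The *smooth subspace* of $\mathcal T$ is spanned by the right singular vectors of $\mathcal D|_{\mathcal T}$ with singular value at most $\eta$. Define
$$R_k=R_k(\eta)=\max_{\dim\mathcal U,\ \dim\mathcal V\le k}\ \dim\{\text{smooth subspace of }\mathcal T(\mathcal U,\mathcal V)\}.$$
Constants are smooth, so $R_k\ge1$.

## 4. Theory

Throughout, $C$ denotes an absolute constant whose value may change between occurrences. We have not optimized it.

**Assumption A.** $\theta^0\in\Theta(K,\delta)$.

This asks for smoothness only on average. Suppose that $|\theta^0_{ui}-\theta^0_{u'i'}|\le\|\boldsymbol x_{ui}-\boldsymbol x_{u'i'}\|^\alpha$ for pair-specific covariates, as in Dai et al. (2019). If all but a fraction $\varphi$ of the link weight joins covariates within distance $h$, then Jensen's inequality gives $\|\mathcal D\theta^0\|^2\le h^{2\alpha}+\varphi$.

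**Assumption B.** The errors and the indicators of $(u,i)\in\Omega$ are all independent. The errors satisfy $Ee^{t\varepsilon_{ui}}\le e^{\sigma^2t^2/2}$ for all $t$, and $c_0^{-1}\le nm\,P\{(u,i)\in\Omega\}/N\le c_0$.

The observation probabilities may be unknown and may depend on covariates. Since $N$ can be far below $n$ and $m$, nearly every user and item can be a cold start.

**Theorem 1** *Suppose Assumptions A and B hold. For every network and every $\eta\in(0,1]$, estimator (1) with $\Theta=\Theta(K,\delta)$ and a suitable $\epsilon$, not depending on $\theta^0$, satisfies*
$$E\|\hat\theta-\theta^0\|^2\le c_1\eta^{-C_K}\Big\{\delta^2+\frac{R_{4K}\log^C(nm)}{N}\Big\}.$$
*Here $C_K$ depends only on $K$, and $c_1$ only on $K,c_0,\sigma$.*

No condition is placed on $\delta$ or on the singular values of $\theta^0$, but the constants grow quickly with $K$. For well-conditioned matrices the dependence is polynomial, and the logarithms appear only in the minimum sample size.

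**Theorem 2** *Suppose Assumption B holds and $\theta^0\in\Theta(K,\delta,\gamma)$. There is $c_2$, depending only on $c_0,\sigma$, with the following property. If $\delta\le(\eta\gamma/2)^C$ and $N\ge c_2R_{2K}\{\log(nm)/(\eta\gamma)\}^C$, then estimator (1) with $\Theta=\Theta(K,\delta,\gamma)$ and a suitable $\epsilon$ satisfies*
$$E\|\hat\theta-\theta^0\|^2\le c_2\big(\delta^2/\eta^2+R_K/N\big).$$

The linear models give a converse. Let $\xi_1,\dots,\xi_{R_k}$ be an orthonormal basis of a smooth subspace attaining $R_k$, and let $\mu=\max_{u,i}R_k^{-1}\sum_j(\xi_j)_{ui}^2$.

**Proposition 1** *Under Assumption B with $N(0,\sigma^2)$ errors, there is $c_3>0$, depending only on $c_0,\sigma$, such that the minimax mean squared error over $\Theta(K,\delta)$ is at least*

*(a) $c_3\epsilon^2$, if $2k\le K$, $\epsilon\le\delta/\eta$, $2\epsilon^2\mu\log(4nm)\le1$ and $N\le c_3R_k/\epsilon^2$;*

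*(b) $c_3(\delta^2+1/N)$, if $\delta\le1$ and $1\le N\le n$.*

Thus the number of ratings needed for RMSE $\epsilon$ is governed from both sides by $R_k(\eta)/\epsilon^2$. Apart from the prefactors in Theorem 1, the two sides differ by a constant factor in $k$ and in the threshold. The lower bound takes $\eta$ of order $\delta/\epsilon$, while the upper bound needs $\eta$ above a fixed power of $\delta/\epsilon$.

Theorems 1 and 2 come from a general statement about quadratic equations. Let $p\ge2$, and let $F$ be a homogeneous quadratic map from $\mathbb C^p=\mathbb R^{2p}$ to a real Euclidean space. Call $F$ *normalized* if
$$\|F(z)\|^2=\langle z\otimes z,H(z\otimes z)\rangle$$
for a Hermitian matrix $H$ of operator norm at most one. An example is $F(z)=B(z\otimes z)$ for any complex matrix $B$ of norm at most one.

**Theorem 3** *Let $F$ be normalized, $\eta\in(0,1]$, $R\ge1$ and $\delta\le\eta^2/2048$. Put $Z=\{z\in\mathbb C^p:\|z\|=1,\ \|F(z)\|\le\delta\}$. Suppose that at each $z\in Z$ the derivative satisfies $\|F'(z)v\|\ge\eta\|v\|$ on a real subspace of codimension at most $R$. Then, for every $\epsilon\in(0,1]$ with $\epsilon\ge64\delta/\eta$, the set $Z$ is covered by at most*
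$$\exp\Big[R\{\log(4p)/\eta\}^C+3R\log(1/\epsilon)\Big]$$
*balls of radius $\epsilon$.*

Bounds of Bézout type allow exponentially many components in $p$, whereas here $p$ enters the entropy only through its logarithm. The tolerance $\delta$ need not shrink with $p$, and the system need not have any exact solution.

We now specialize to networks whose links are well spread.

**Assumption C.** Draw $(u,i,u',i')$ with probability $\omega_{ui,u'i'}/(nm)$. Each of $(u,u')$, $(i,i')$, $(u,i')$ and $(u',i)$ has probability mass function at most $\Lambda$ times the uniform one.

A network that links each pair with equal weights to a fraction $c$ of all pairs has $\Lambda\le1/c$. But Assumption C constrains only two indices at a time, so a matching can satisfy it with $\Lambda=1$.

**Corollary 1** *Under Assumption C, $R_k(1/4)\le16k^2\Lambda^2$. Hence, under Assumptions A–C,*
$$E\|\hat\theta-\theta^0\|^2\le c_4\Big\{\delta^2+\frac{\Lambda^2\log^C(nm)}N\Big\},$$
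*where $c_4$ depends only on $K,c_0,\sigma$. Under Assumption C and the conditions of Theorem 2 with $\eta=1/4$, the bound is $16c_2(\delta^2+K^2\Lambda^2/N)$.*

For fixed $K$ and $\Lambda$ and for $N\le n$, Proposition 1(b) shows that the first bound is minimax optimal up to its logarithmic factor. By comparison, the variance term in Theorem 1 of Dai et al. (2019) is at least the reciprocal of the number of rated neighbors. It does not vanish on networks of bounded degree.

## 5. Examples

### 5.1. Separate user and item networks

With no network, $W=I$ and $R_k=k(n+m-k)$ for $k\le\min(n,m)$, which recovers the usual parameter count. If $W=W_1\otimes W_2$ for positive semidefinite doubly stochastic smoothers of users and items, then
$$R_k(1/4)\le2k(\operatorname{tr}W_1+\operatorname{tr}W_2). \tag{2}$$
The degrees of freedom of the two smoothers add, whereas for smoothing alone they multiply.

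### 5.2. One neighbor per pair

Identify users and items with $\mathbb F_4^\ell$, where $\ell\ge2$ and $\mathbb F_4=\{0,1,w,w^2\}$. Match $(u,i)$ with
$$(u',i')=\big(u+w(u+i),\ u+w^2(u+i)\big).$$
This is the Reed–Muller design familiar from locally correctable codes (see Kothari and Manohar, 2024b).

**Proposition 2** *This matching satisfies Assumption C with $\Lambda=1$. With $N(0,\sigma^2)$ errors and $N\le\sigma^2\ell(\ell-1)/12$, the minimax mean squared error over $\Theta(1,0,1)$ is at least $1/16$.*

Since $\ell=\log_4n$, the error stays constant up to order $\log^2n$ ratings. By Corollary 1 it is $O(1/N)$ after order $\log^Cn$ ratings. The logarithmic factors in Theorems 1 and 2 therefore cannot be removed.

## 6. Summary

On any network of user-item pairs, estimating a smooth low-rank matrix is controlled by linear submodels, up to logarithmic factors and changes of rank and threshold. Well-spread links suffice for consistent cold-start prediction when the roughness vanishes, even with one link per pair. The best exponent of the logarithm, polynomial dependence on $K$ in Theorem 1, and efficient computation remain open.

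## Appendix: technical proofs

The main step, Lemma 3, studies the entropy of a mixture of tensor powers $z^{\otimes L}$. It borrows three tools from quantum theory:

- entropy chain rules on symmetric tensor powers (Brandão et al., 2011);
- the Bogoliubov expansion around a product state (Lewin et al., 2015);
- Chebyshev polynomials of a truncated operator (Arad et al., 2013).

A density matrix $\rho$ is positive semidefinite with trace one. Its entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$ lies between $-\log\operatorname{tr}\rho^2$ and the logarithm of the dimension. We quote two facts.

**(F1)** (Lieb and Ruskai, 1973.) A density matrix on three tensor factors and its partial traces satisfy $S(\rho_{123})+S(\rho_2)\le S(\rho_{12})+S(\rho_{23})$.

**(F2)** (Lindblad, 1975.) If $\varsigma\ge0$ has range containing that of $\rho$, and $\Pi_1,\Pi_2$ are orthogonal projections with sum $I$, then
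$$\operatorname{tr}\rho(\log\rho-\log\varsigma)\ge\sum_j\operatorname{tr}(\Pi_j\rho)\log\frac{\operatorname{tr}\Pi_j\rho}{\operatorname{tr}\Pi_j\varsigma}.$$

Inner products are conjugate-linear in the first argument, and $\|\cdot\|_F$ is the Frobenius norm. A *ball of $Y$* is the intersection of $Y$ with a closed ball centered in $Y$.

**Lemma 1** *Let $Y$ lie within distance $r$ of $y_0$, and let $Y-y_0$ lie within $r/16$ of a real subspace of dimension at most $R$. Then $7^R$ balls of $Y$ of radius $r/2$ cover $Y$.*

**Proof.** A maximal $r/2$-separated subset projects to a $3r/8$-separated subset of a ball of radius $r$ in the subspace. By volume it has at most $(1+16/3)^R$ points. □

We next recall the annihilation operators. Take orthonormal vectors $|k\rangle$ indexed by $k\in\{0,1,\dots\}^q$. On their finite linear combinations, let $a_j$ multiply $|k\rangle$ by $\sqrt{k_j}$ and lower $k_j$ by one. Then $a_ja_l^*-a_l^*a_j=1\{j=l\}$. Put $\mathcal N=\sum_ja_j^*a_j$, and let $\mathcal F_s$ be the span of the $|k\rangle$ with $\sum_j k_j\le s$.

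Every real quadratic form on $\mathbb C^q$ can be written uniquely as
$$Q(v)=\sum A_{jl}\bar v_jv_l+2\operatorname{Re}\sum B_{jl}\bar v_j\bar v_l,$$
with $A$ Hermitian and $B$ symmetric. Associate with it
$$\widehat Q=\sum A_{jl}a_j^*a_l+\sum(B_{jl}a_j^*a_l^*+\bar B_{jl}a_ja_l).$$
This map is linear. A unitary change of coordinates conjugates $\widehat Q$ by a unitary that preserves each $\mathcal F_s$. For an orthogonal projection $G$, let $\mathcal N_G$ be the operator associated with $\|Gv\|^2$. In coordinates adapted to $G$, it multiplies $|k\rangle$ by the sum of the $k_j$ over the range of $G$.

**Lemma 2** *If $Q\ge0$, $\|A\|\le6$, $\|B\|_F\le1$ and $s\ge1$, then $\langle\psi,\widehat Q\psi\rangle\ge-10s^{2/3}$ for every unit $\psi\in\mathcal F_s$.*

**Proof.** By Takagi's factorization we may take $B=\operatorname{diag}(\beta_j)$ with $\beta_j\ge0$. Let $x=s^{-1/3}$ and $J=\{j:\beta_j>x\}$, so $|J|\le x^{-2}$. Put $Q_3(v)=2\sum_{j\notin J}\beta_j\operatorname{Re}\bar v_j^2$ and $A'=A+2xI$. Then
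$$Q'(v):=Q(v)-Q_3(v)+2x\|v\|^2=\langle v,A'v\rangle+2\sum_{j\in J}\beta_j\operatorname{Re}\bar v_j^2\ge0.$$
Averaging over $v$ and $\sqrt{-1}\,v$ shows that $A'\ge0$.

Define the Schur complement $A_1$ by $\langle v,A_1v\rangle=\min\{\langle y,A'y\rangle:y_J=v_J\}$. It is supported on $J$ and $0\le A_1\le A'$, so $\operatorname{tr}A_1\le8x^{-2}$. Split $Q'=Q_1+Q_2$, where $Q_2(v)=\langle v,(A'-A_1)v\rangle$. Then $\widehat Q_2\ge0$, and $Q_1(v)=\min_{y_J=v_J}Q'(y)\ge0$.

Hence $Q_1$ is a sum of squares $(\langle c,v\rangle+\langle v,c\rangle)^2$. Such a square has Hermitian part $2cc^*$. Its operator is $(a_c+a_c^*)^2-\|c\|^2$, where $a_c=\sum\bar c_ja_j$. Therefore $\widehat Q_1\ge-\frac12\operatorname{tr}A_1\ge-4x^{-2}$.

Finally, $\|a_j^*\psi\|\le\|a_j\psi\|+1$ and $\sum\|a_j\psi\|^2\le s$ give
$$|\langle\psi,\widehat Q_3\psi\rangle|\le2\sum_{j\notin J}\beta_j\|a_j\psi\|\,\|a_j^*\psi\|\le2xs+2\sqrt s.$$
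The claim follows from $\widehat Q=\widehat Q_1+\widehat Q_2+\widehat Q_3-2x\mathcal N$. □

Now let $H$ be Hermitian on $\mathbb C^p\otimes\mathbb C^p$ with $\|H\|\le1$, and put $\mathcal E(z)=\langle z^{\otimes2},Hz^{\otimes2}\rangle$. By averaging, we may assume that $H$ commutes with the exchange of the two factors.

For a unit vector $z$, choose an orthonormal basis $e_1,\dots,e_{p-1}$ of $z^\perp$. Put $H'=H-\mathcal E(z)I$, $w_j=z\otimes e_j+e_j\otimes z$, and
$$g_j=\langle w_j,H'z^{\otimes2}\rangle,\qquad A_{jl}=\langle w_j,H'w_l\rangle,\qquad B_{jl}=\langle e_j\otimes e_l,H'z^{\otimes2}\rangle .$$
Then $\|A\|\le4$ and $\|B\|_F\le1$. Let $Q$ be the form on $z^\perp$ with these coefficients. For $v\perp z$ with $\|v\|\le1$, expanding $(z+v)^{\otimes2}$ gives
$$\mathcal E(z+v)-\mathcal E(z)\|z+v\|^4=2\operatorname{Re}\langle v,g\rangle+Q(v)+O(\|v\|^3). \tag{3}$$
Call $z$ *$(\xi,\tau,R)$-stable* if $\|g\|\le\xi$ and
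$$Q(v)\ge\tau\|Gv\|^2-\xi\|v\|^2\quad\text{for all }v\perp z,$$
where $G$ is the orthogonal projection onto some complex subspace of codimension at most $R$ in $z^\perp$.

**Lemma 3** *Let $\tau,\epsilon\in(0,1]$, let $R\ge1$ be an integer, and let $\lambda=\lceil C_0\log(2p)/(\tau\epsilon^2)\rceil$ for a large absolute constant $C_0$. Consider a set of $(\lambda^{-14},\tau,R)$-stable points in which distinct members satisfy $|\langle z,z'\rangle|^2\le1-\epsilon^2$. It has at most $\exp(R\lambda^{36})$ elements.*

**Proof.** Put
$$\xi=\lambda^{-14},\quad b=R\lambda^{15},\quad t=b\lambda^2,\quad D=b\lambda^6,\quad s=3D,\quad L=b\lambda^{20}.$$
At the cost of a factor $\lambda^{22}$ in the count, assume that all values $\mathcal E(z)$ lie in one interval $[E_0,E_0+\tau b/(8L)]$. Let $M$ be the number of remaining points.

Let $H_L$ be the compression of $H\otimes I$ to the symmetric tensors in $(\mathbb C^p)^{\otimes L}$. Let $\Pi$ be its spectral projection for $(-\infty,E_0+\tau b/(4L)]$. This projection is the same for all $M$ points. In Steps 1–3 we fix one point $z$ and write $X=L\{H_L-\mathcal E(z)I\}$. Then $X\le\tau b/4$ on the range of $\Pi$, and $X\ge\tau b/8$ on its complement among symmetric tensors.

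*Step 1: expansion around $z^{\otimes L}$.* Identify $|k\rangle$ with the normalized symmetric tensor that has $k_j$ factors $e_j$ and all other factors $z$. Use the same identification for tensors of order $L-2$. Expanding a unit $\psi\in\mathcal F_s$ in its first two factors gives $\psi=\Psi_0+\Psi_1+\Psi_2$, where, with $\nu=\{L(L-1)\}^{-1/2}$,
$$\Psi_0=z^{\otimes2}\otimes\nu\sqrt{(L-\mathcal N)(L-\mathcal N-1)}\,\psi,$$
$$\Psi_1=\sum_jw_j\otimes\nu a_j\sqrt{L-\mathcal N}\,\psi,\qquad \Psi_2=\sum_{j,l}e_j\otimes e_l\otimes\nu a_ja_l\psi .$$
Put $y=s/L$. Then $\|\Psi_j\|=O(y^{j/2})$. Replacing the three last factors by $\psi$, $L^{-1/2}a_j\psi$ and $L^{-1}a_ja_l\psi$ changes $\Psi_j$ by $O(y^{1+j/2})$.

Consider the terms $\langle\Psi_j,(H'\otimes I)\Psi_l\rangle$:

- The term with $j=l=0$ vanishes.
- Those with $j+l=1$ are $O(\xi\sqrt y)$.
- Those with $j+l=2$ sum to $L^{-1}\langle\psi,\widehat Q\psi\rangle+O(y^2)$.
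- The rest are $O(y^{3/2})$.

Consequently,
$$\langle\psi,X\psi\rangle=\langle\psi,\widehat Q\psi\rangle+O\big(\xi\sqrt{sL}+s^{3/2}L^{-1/2}\big)=\langle\psi,\widehat Q\psi\rangle+O(b/\lambda).$$

Let $X'$ be the compression of $X$ to $\mathcal F_s$. Since $|\langle\psi,\widehat Q\psi\rangle|\le6s$, we have $\|X'\|\le7s$. Apply Lemma 2 to $Q(v)-\tau\|Gv\|^2+\xi\|v\|^2$. Both $\xi s$ and $s^{2/3}$ are $O(b/\lambda)$, so for large $C_0$,
$$X'\ge\tau\mathcal N_G-\tau b/2 .$$
By the min-max principle, the number of eigenvalues of $X'$ below $\tau b/2$ is at most the dimension of the part of $\mathcal F_s$ where $\mathcal N_G<b$. This dimension is at most
$$d_0:=p^b\binom{b+s}{b},\qquad\text{and}\qquad \log(d_0+1)\le Cb\log(p\lambda).$$

*Step 2: $\Pi$ has small trace near $z^{\otimes L}$.* Let $P$ be the projection onto $\mathcal F_t$, which has rank at most $p^t$. With $T_D$ the Chebyshev polynomial of degree $D$, put
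$$f(x)=T_D\Big(1+\frac{\tau b/2-x}{7s}\Big).$$
Then $|f|\le1$ on $[\tau b/2,7s]$. Recall that $T_D(1+x)\ge\frac12e^{D\sqrt x/2}$ for $0\le x\le1$. For $x\le\tau b/4$ this gives
$$f(x)\ge T_D\Big(1+\frac{\tau}{84\lambda^6}\Big)\ge\tfrac12e^{t\lambda\sqrt\tau/19}\ge p^t .$$

The operator $X$ maps $\mathcal F_j$ into $\mathcal F_{j+2}$, and $t+2D\le s$. So $f(X)P=f(X')P$. Inverting $f(X)$ on the range of $\Pi$ yields
$$\Pi P=\{f(X)^{-1}\Pi\}\,f(X')P .$$
The first factor has norm at most $p^{-t}$. By Step 1, $f(X')$ is the sum of an operator of rank at most $d_0$ and one of norm at most one. Thus all but $d_0$ singular values of $\Pi P$ are at most $p^{-t}$. All of them are at most one, so $\operatorname{tr}\Pi P=\|\Pi P\|_F^2\le d_0+1$.

The range of the projection $(zz^*)^{\otimes(L-t)}\otimes I$ lies in the span of tensors with at most $t$ factors from $z^\perp$ and all others $z$. That span is invariant under permutations, and its symmetric part is $\mathcal F_t$. Hence
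$$\operatorname{tr}\Pi\{(zz^*)^{\otimes(L-t)}\otimes I\}\le d_0+1. \tag{4}$$

*Step 3: $\Pi$ nearly fixes $z^{\otimes L}$.* We have $H'z^{\otimes2}=\frac12\sum g_jw_j+\sum B_{jl}e_j\otimes e_l$. Symmetrizing its tensor product with $z^{\otimes(L-2)}$ gives
$$\|Xz^{\otimes L}\|\le\sqrt L\,\|g\|+L\tbinom L2^{-1/2}\|B\|_F\le3\sqrt b .$$
Therefore
$$\|(I-\Pi)z^{\otimes L}\|^2\le\frac{9b}{(\tau b/8)^2}\le\frac1\lambda. \tag{5}$$

*Step 4: entropy.* Let $\rho_j=M^{-1}\sum_z(zz^*)^{\otimes j}$ and $S_j=S(\rho_j)$. Apply (F2) with $\rho=\rho_L$, $\varsigma=\rho_{L-t}\otimes I$ and $\Pi_1=\Pi$. Its left side equals $S_{L-t}-S_L$, and $\operatorname{tr}\varsigma=p^t$. By (4) and (5),
$$S_L-S_{L-t}\le\log2+\log(d_0+1)+\lambda^{-1}t\log p\le\epsilon^2t/2 .$$
By (F1), the sequence $S_j$ is concave. Also $S_j\le j\log p$. It follows that
$$S_j\le L\log p+\epsilon^2j/2\quad\text{for every }j.$$

Separation gives the opposite bound $S_j\ge-\log\operatorname{tr}\rho_j^2\ge-\log(M^{-1}+e^{-\epsilon^2j})$. Taking $j=\lceil\epsilon^{-2}\log M\rceil$ yields $\log M\le2L\log p+3$. Adding $22\log\lambda$ proves the lemma. □

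**Proof of Theorem 3.** We may take $R$ to be an integer. Here $\mathcal E=\|F\|^2$, so $\|F(v)\|\le\|v\|^2$. Also $F(z+v)=F(z)+F'(z)v+F(v)$.

If $y,z\in Z$ and $\|y-z\|\le r$, then $\|F'(z)(y-z)\|\le2\delta+r^2$. So $y-z$ lies within $(2\delta+r^2)/\eta$ of the span of the right singular vectors of $F'(z)$ with singular value below $\eta$. There are at most $R$ of these. Lemma 1 shows that, for $64\delta/\eta\le r\le\eta/32$,
$$\text{each ball of $Z$ of radius $r$ is covered by $7^R$ balls of $Z$ of radius $r/2$.} \tag{6}$$

Let $r_0=\eta/64$. Take $\lambda$ from Lemma 3 with $\tau=\eta^2/2$ and separation $r_0/2$. Let $\zeta=\lambda^{-14}/C$ with $C$ large. Call $z\in Z$ *terminal* if no unit vector $y$ within distance $\zeta$ has $\mathcal E(y)<\mathcal E(z)-\zeta^3$. Since $0\le\mathcal E\le1$, every point of $Z$ reaches a terminal point in at most $\zeta^{-3}$ descending moves of length at most $\zeta$. These moves stay in $Z$.

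We show that a terminal point $z$ is stable. For $v\perp z$ with $\|v\|=\zeta$, apply the definition to $y=(z+v)/\|z+v\|$. Then (3) gives
$$2\operatorname{Re}\langle v,g\rangle+Q(v)\ge-O(\zeta^3).$$
Choosing $v$ opposite to $g$ gives $\|g\|\le\lambda^{-14}$. Averaging over $\pm v$ gives $Q(v)\ge-\lambda^{-14}\|v\|^2$. Comparing second-order terms in (3) also gives
$$Q(v)=\|F'(z)v\|^2+2\langle F(z),F(v)\rangle-2\mathcal E(z)\|v\|^2\ge\|F'(z)v\|^2-4\delta\|v\|^2 .$$
So the real quadratic form $Q$ has at most $R$ eigenvalues below $\tau$. Let $G$ project onto the complement in $z^\perp$ of the complex span of their eigenvectors. This shows that $z$ is $(\lambda^{-14},\tau,R)$-stable.

Take a maximal set of terminal points separated as in Lemma 3. Every terminal point is within $r_0/\sqrt2$ of one of the circles $\{cz:|c|=1\}\subset Z$ through this set. Hence $Cr_0^{-1}\exp(R\lambda^{36})$ balls of $Z$ of radius $r_0$ cover the terminal points.

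Now reverse the moves. Enlarging a covered set by distance $\zeta\le r_0$ within $Z$ multiplies the number of balls by at most $7^R$, by (6) with $r=2r_0$. So the logarithm of the number of balls of radius $r_0$ needed for all of $Z$ is at most
$$\log(C/r_0)+R\lambda^{36}+2R\zeta^{-3}\le R\{\log(4p)/\eta\}^C .$$
At most $\log_2(1/\epsilon)$ further applications of (6) reduce the radius to $\epsilon$. □

**Lemma 4** *There are absolute constants $C_1,C_2\ge1$ such that the following holds for all $k\ge1$ and $\eta,\gamma,r\in(0,1]$. The set of real matrices $\theta$ of rank $k$ with*
$$\|\theta\|\le1,\qquad \sigma_k(\theta)\ge\gamma,\qquad \|\mathcal D\theta\|\le\delta_0:=(\eta\gamma r/2)^{C_1}$$
*is a union of at most $\exp[R_{2k}\{\log(nm)/(\eta\gamma r)\}^{C_2}]$ sets of diameter at most $r$.*

**Proof.** The set is empty unless $k\le\min(\gamma^{-2},n,m)$. Write the singular value decomposition as $\theta/\sqrt{nm}=U\Sigma_0V^T$. Round $\Sigma_0$, within $\delta_0$ in Frobenius norm, to one of at most $(2\sqrt k/\delta_0)^k$ diagonal matrices $\Sigma$ with entries in $[\gamma,1]$. Fix $\Sigma$.

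For arbitrary complex $U,V$ of the same shapes, put $z=(U,V)/\sqrt{2k}\in\mathbb C^p$, where $p=k(n+m)\le2nm$. Define
$$F(z)=\frac1{5k^2}\Big(\mathcal D(U\Sigma V^T),\ U^*U-\|z\|^2I,\ V^*V-\|z\|^2I\Big),$$
with the Frobenius norm on each component.

Before scaling, the first component is the image of $z\otimes z$ under a linear map of norm at most $2k^{3/2}$. Each of the other $2k^2$ entries has the form $\langle z,Yz\rangle$ with $\|Y\|\le3k$. Its squared modulus is represented by $\frac12(Y\otimes Y^*+Y^*\otimes Y)$. Since $4k^3+18k^4\le25k^4$, the map $F$ is normalized. Each $\theta$ rounded to $\Sigma$ gives a unit $z$ with $\|F(z)\|\le2\delta_0$.

Take any unit $z$ with $\|F(z)\|\le2\delta_0$. For large $C_1$, the singular values of $U$ and $V$ are at least $1/\sqrt2$. Consider directions $v=(\dot U,\dot V)/\sqrt{2k}$ with $U^*\dot U=0$. The two terms of
$$\Xi=\dot U\Sigma V^T+U\Sigma\dot V^T$$
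are orthogonal, so $\|\Xi\|_F\ge\gamma\|v\|$.

Let $\mathcal U,\mathcal V$ be spanned by the real and imaginary parts of the columns of $U,V$. Then $\Xi$ lies in the complexification of $\mathcal T(\mathcal U,\mathcal V)$. If we also require $\Xi$ to be orthogonal to the smooth subspace, then $\|\mathcal D\Xi\|_F\ge\eta\|\Xi\|_F$. Thus $\|F'(z)v\|\ge(\eta\gamma^5/5)\|v\|$ on a subspace of real codimension at most $2k^2+2R_{2k}$.

For large $C_1$, Theorem 3 applies with tolerance $2\delta_0$ and $\epsilon=r\gamma/8$. Two matrices with the same $\Sigma$ whose points $z$ share a ball differ by at most $4\sqrt k\,\epsilon+2\delta_0\le r$. Summing over $\Sigma$ gives the stated count. □

**Lemma 5** *Under Assumption B there is $a>0$, depending only on $c_0,\sigma$, with the following property. Let $\Theta\ni\theta^0$ consist of matrices with entries in $[-1,1]$, and let $d\ge1$. Suppose that*

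*(i) for $r_-\le r\le r_+$, each ball of $\Theta$ of radius $r$ is covered by $e^d$ balls of $\Theta$ of radius $r/2$;*

*(ii) $\Theta$ is covered by $\exp(aNr_+^2)$ of its balls of radius $r_+$.*

*Then estimator (1) with $\epsilon^2=4r_-^2+2d/(aN)$ satisfies $E\|\hat\theta-\theta^0\|^2\le Cc_0^2\epsilon^2$.*

**Proof.** Put $\beta=1/\{8(1+\sigma^2)\}$ and $a=\beta/(128c_0)$. Choose $\bar\theta\in\mathcal L$ within $\epsilon$ of $\theta^0$, and fix $\theta\in\mathcal L$. At one entry, let $x=\theta_{ui}-\theta^0_{ui}$ and $y=\bar\theta_{ui}-\theta^0_{ui}$. The loss of $\bar\theta$ minus that of $\theta$ is $\Gamma=2\varepsilon_{ui}(x-y)+y^2-x^2$. Since $|x|,|y|\le2$,
$$Ee^{\beta\Gamma}\le e^{2\beta y^2-\beta x^2/2}\le1+4\beta y^2-\beta x^2/4 .$$
Average over the observation indicators and multiply over entries. Markov's inequality gives, whenever $\|\theta-\theta^0\|\ge6c_0\epsilon$,
$$P(\hat\theta=\theta)\le\exp\Big\{4\beta c_0N\epsilon^2-\frac{\beta N}{4c_0}\|\theta-\theta^0\|^2\Big\}\le e^{-16aN\|\theta-\theta^0\|^2}.$$

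A ball of radius $\epsilon/2$ contains at most one point of $\mathcal L$. For $r\ge\epsilon$, repeated use of (i) therefore shows that a ball of radius $\min(r,r_+)$ contains at most $\exp\{d\log_2(4r/\epsilon)\}\le e^{aNr^2}$ points. With (ii), at most $e^{2aNr^2}$ points lie within $r$ of $\theta^0$. Hence
$$P(r/2<\|\hat\theta-\theta^0\|\le r)\le e^{-2aNr^2}\quad\text{for }r\ge12c_0\epsilon .$$
Summing over dyadic $r$ bounds the risk by $36c_0^2\epsilon^2+C/(aN)$. □

**Proof of Theorem 1.** Let $\phi(\gamma)=(\eta\gamma/8)^{C_1}$, the tolerance of Lemma 4 at $r=1/4$. Set
$$\gamma_0=1,\qquad \gamma_{j+1}=\phi(\gamma_j)/(2\sqrt{2K}),\qquad \delta_*=\gamma_{2K+1}.$$
Consider $\mathcal C=\{\xi:\operatorname{rank}\xi\le2K,\ \|\xi\|\le1,\ \|\mathcal D\xi\|\le\delta_*\}$.

For $\xi\in\mathcal C$, one of the intervals $[\gamma_{j+1},\gamma_j)$, $0\le j\le2K$, contains no singular value of $\xi/\sqrt{nm}$. Discarding the singular values below $\gamma_j$ gives $\xi'$ with
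$$\|\xi-\xi'\|\le\phi(\gamma_j)/2\le1/16,\qquad \|\mathcal D\xi'\|\le\phi(\gamma_j).$$
Either $\xi'=0$ or Lemma 4 applies to it. Taking the union over $j$ and the rank, $\mathcal C$ is a union of at most $e^d$ sets of diameter at most $1/2$, where $d=R_{4K}\{\log(nm)/\delta_*\}^C$.

If $\theta,\theta'\in\Theta(K,\delta)$, $\|\theta'-\theta\|\le r$ and $r\ge2\delta/\delta_*$, then $(\theta'-\theta)/r\in\mathcal C$. So Lemma 5 applies with $r_-=2\delta/\delta_*$ and $r_+=2$, one ball sufficing in (ii). Finally, $\delta_*$ is a constant times a power of $\eta$, and both the constant and the exponent depend only on $K$. □

**Proof of Theorem 2.** Let $\theta,\theta'\in\Theta(K,\delta,\gamma)$ with $\|\theta'-\theta\|\le r$. Let $\mathcal U,\mathcal V$ be the column and row spaces of $\theta$, and let $P_1,P_2$ project onto their orthogonal complements. The component of $\theta'-\theta$ orthogonal to $\mathcal T(\mathcal U,\mathcal V)$ is
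$$P_1\theta'P_2=P_1(\theta'-\theta)\,\theta'^{+}(\theta'-\theta)P_2,$$
where $\theta'^+$ is the pseudoinverse. Its norm is at most $r^2/\gamma$.

The component in $\mathcal T$ thus has roughness at most $2\delta+r^2/\gamma$. So $\theta'-\theta$ lies within $(2\delta+2r^2/\gamma)/\eta$ of the smooth subspace. Lemma 1 gives condition (i) of Lemma 5 with $d=2R_K$, $r_-=64\delta/\eta$ and $r_+=\eta\gamma/64$. Lemma 4 with $r=r_+$, together with the hypotheses on $\delta$ and $N$, gives condition (ii). □

**Proof of Proposition 1.** (a) Write $R=R_k$. For $s\in\{\pm1\}^R$, the matrix $\theta_s=\epsilon R^{-1/2}\sum s_j\xi_j$ has rank at most $2k$ and roughness at most $\eta\epsilon\le\delta$. By Hoeffding's inequality, at least half of these matrices have all entries in $[-1,1]$. That set is closed under negation.

A Hamming ball of radius $R/4$ contains at most a fraction $e^{-R/8}$ of the cube. We can therefore select $M\ge\max(2,e^{R/8}/2)$ admissible matrices at mutual distances at least $\epsilon$, and $\log M\ge R/16$. Their Kullback–Leibler divergences are at most $2c_0N\epsilon^2/\sigma^2$, which is at most $(\log M)/10$ for small $c_3$. Fano's inequality, or the two-point bound when $M=2$, gives the claim (Tsybakov, 2009, Chapter 2).

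(b) The matrices $\theta_{ui}=\delta s_u$, $s\in\{\pm1\}^n$, belong to $\Theta(1,\delta)$. Changing one sign costs divergence at most $2c_0/\sigma^2$, so Assouad's lemma gives a risk of order $\delta^2$. The two constant matrices $\pm N^{-1/2}$ give order $1/N$. □

**Proof of Corollary 1 and of (2).** Let $P$, $P_1$ and $P_2$ be the projections onto $\mathcal T(\mathcal U,\mathcal V)$, $\mathbb R^n\otimes\mathcal V$ and $\mathcal U\otimes\mathbb R^m$. The last two commute, so $P\le P_1+P_2$. For $\eta=1/4$, every unit vector $\xi$ in the smooth subspace has $\langle\xi,W\xi\rangle\ge1/2$. The dimension $R$ of that subspace therefore satisfies
$$R/4\le\|PWP\|_F^2\le\sum_{j,l=1}^2\|P_jWP_l\|_F^2 .$$

Rearrange $W$ into a matrix $\widetilde W$ with rows $(u,u')$ and columns $(i,i')$. By Assumption C, its row sums are at most $\Lambda m/n$ and its column sums at most $\Lambda n/m$. Hence $\|\widetilde W\|\le\Lambda$. For a Euclidean orthonormal basis $(v_j)$ of $\mathcal V$,
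$$\|P_1WP_1\|_F^2=\sum_{j,l}\|\widetilde W(v_j\otimes v_l)\|_2^2\le k^2\Lambda^2 .$$
The term $P_2WP_2$ is bounded in the same way using $\widetilde W^T$. The mixed terms use the rearrangement with rows $(u,i')$ and columns $(u',i)$, whose row and column sums are at most $\Lambda$. So $R\le16k^2\Lambda^2$, and Theorems 1 and 2 give the risk bounds.

For (2), $W\ge0$ gives $R/2\le\operatorname{tr}\{(P_1+P_2)W\}\le k(\operatorname{tr}W_1+\operatorname{tr}W_2)$. □

**Proof of Proposition 2.** The map preserves $u+i$ and is an involution. The four indices are the points $u+x(u+i)$, $x\in\mathbb F_4$. Any two of them determine $(u,i)$ bijectively, so $\Lambda=1$.

For coefficients $c_{jl}\in\mathbb F_4$, put $f_c(u)=\operatorname{Tr}\sum_{j<l}c_{jl}u_ju_l$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\theta^c_{ui}=(-1)^{f_c(u)+f_c(i)}$. A polynomial of degree at most two sums to zero over $\mathbb F_4$. Hence $\theta^c_{ui}=\theta^c_{u'i'}$, and $\theta^c\in\Theta(1,0,1)$.

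If $c_{jl}\ne0$, the average of $(-1)^{f_c(u)}$ over $u_j$ is zero unless a nonzero linear form in the other coordinates vanishes. So the mean of $(-1)^{f_c}$ is at most $1/4$ in absolute value. Since $f_c+f_{c'}=f_{c+c'}$, distinct matrices $\theta^c$ have inner product at most $1/16$ and distance at least one.

There are $2^{\ell(\ell-1)}$ such matrices, and their divergences are at most $2N/\sigma^2$. By Fano's inequality, any test among them errs with probability at least $1/4$. The risk is therefore at least $1/16$. □
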